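# Regression with oblivious outliers in few passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression with oblivious outliers one observes $y=X\beta^*+\eta$, where $X\in\mathbb R^{n\times d}$ is Gaussian and only an $\alpha$ fraction of the entries of $\eta$ need be small. For $\|\beta^*\|\le\Delta$, d'Orsi, Novikov and Steurer gave an iterative linear-time estimator that uses about $(d/\alpha^2)\ln\Delta$ samples. We determine how far this bound can be improved by algorithms that cannot store the data. With $P$ passes and subquadratic memory, and in a broad range of parameters, the sample complexity is
$$\frac d{\alpha^2}+\frac{d\,\ln\Delta}{\alpha^{1+1/(2^P-1)}}$$
up to factors logarithmic in $1/\alpha$ and in $\ln\Delta$. The product $(d/\alpha^2)\ln\Delta$ is therefore unavoidable in one pass, and further passes lower its exponent from $2$ to exactly $4/3,\ 8/7,\ 16/15,\dots$. The lower bound is unconditional. It uses noise made of $P$ nested Gaussian combs, one for each pass. The matching algorithm takes linear time per pass. If the data arrive in random order, it reaches exponent $1$ in a single pass.

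## 1 Introduction

Suppose we are given samples $(x_1,y_1),\dots,(x_n,y_n)$ with independent $x_i\sim N(0,\mathrm{Id}_d)$ and $y_i=\langle x_i,\beta^*\rangle+\eta_i$. The noise vector $\eta$ is chosen by an adversary who does not see the design. We call $\eta$ *$\alpha$-admissible* if at least $\alpha n$ of its entries, the *inliers*, have magnitude at most $1$. Nothing is assumed about the other entries.

Consistent estimation is possible in this model even when $\alpha\to0$. After work in [TJSO14, BJKK17, SBRJ19], d'Orsi, Novikov and Steurer [dNS21] proved that minimizing the Huber loss gives squared error $O(d/(\alpha^2n))$ once $n\gtrsim d/\alpha^2$, and that this is optimal. They also gave an $O(nd)$-time algorithm, which repeatedly shrinks its error by computing coordinate-wise medians on fresh samples. Given $\Delta\ge10+\|\beta^*\|$, it requires
$$n\gtrsim\frac d{\alpha^2}\cdot\ln\Delta\cdot(\ln d+\ln\ln\Delta).\tag{1.1}$$
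They attribute the factor $\ln\Delta$ to the algorithm being iterative. Guarantees for stochastic gradient methods in related models also depend on the initial distance [PF20, JNR24].

Since $\Delta$ is the ratio of the signal to the inlier noise, (1.1) charges $d/\alpha^2$ samples for each bit of accuracy. An oracle that marked the inliers would lower this to $d/\alpha$. We ask what the true price is for algorithms that, like iterative methods, sweep over the data and retain little.

For regression without outliers, Sharan, Sidford and Valiant [SSV19] showed that one-pass algorithms with subquadratic memory need $\Omega(d\ln\ln\Delta)$ samples in a high-accuracy regime. A recent manuscript [Ope26] improves this to $\Omega(d\ln\Delta)$ for memory $O(d^2)$. Padding the stream with uninformative samples turns the latter into $\Omega(d\ln\Delta/\alpha)$ in our model, a factor $1/\alpha$ short of (1.1). For noiseless inliers, [DGK+25] prove a statistical query lower bound of $\tilde\Omega(\sqrt d/\alpha^2)$, which does not grow with $\Delta$. Memory lower bounds are also known for one-pass robust testing [MST27] and for learning parities in a constant number of passes [LTWY23]. We know of no multi-pass lower bound for our problem that grows with $\Delta$.

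In this work we find the price for every fixed number of passes. Throughout, we assume $1/d\le\alpha\le1$, $10^6\le\Delta\le e^d$ and $n\le2^d$, and we write
$$\tau_P=1+\frac1{2^P-1},\qquad L=\ln\Delta,\qquad\lambda=\ln(L/\alpha).$$

### 1.1 Results about lower bounds

A *$P$-pass algorithm with $M$ bits of memory* reads the samples $P$ times in the order $1,\dots,n$. Between samples it is in one of $2^M$ states. The next state is an arbitrary measurable function of the current state, the current sample, the time, and a random string that does not count as memory. The output $\hat\beta$ depends on the last state and the random string. Running time is unrestricted.

**Theorem 1.1 (Lower bound for $P$ passes).** *There is an absolute constant $c>0$ with the following property. Suppose that $M\ge d$, that $PnM\le cd^3$, that $\alpha^{1/(2^P-1)}\le c/\sqrt\lambda$, and that*
$$n\le c\cdot\max\Big\{\frac d{\alpha^2},\ \frac{d\ln\Delta}{P\lambda\,\alpha^{\tau_P}}\Big\}.$$
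*Then for every $P$-pass algorithm with $M$ bits of memory there are a vector $\beta^*$ with $\|\beta^*\|\le\Delta$ and a deterministic $\alpha$-admissible vector $\eta$ such that*
$$\mathbb P\{\|\hat\beta-\beta^*\|\le1\}\le e^{-d}.$$

The first term in the maximum is the statistical bound from [dNS21]. The second is our contribution. For $P=1$ it matches (1.1) up to logarithmic factors in $d$ and $\ln\Delta$. For every fixed $P$ its exponent is strictly larger than that of the one-pass bound $d\ln\Delta/\alpha$.

Some limit on memory is needed, because the Huber estimator has no dependence on $\Delta$. Ours is stricter than that of [Ope26], but it allows $M=d^{2-o(1)}$ when $1/\alpha$ and $\ln\Delta$ are $d^{o(1)}$. For fixed $P$ and large $d$, the condition on $\alpha$ holds whenever $\alpha\le(\ln d)^{-2^P}$.

### 1.2 Results about fast algorithms

One algorithm attains all the exponents of Theorem 1.1.

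**Theorem 1.2 (Guarantees for $P$ passes).** *Let $\|\beta^*\|\le\Delta$ and let $\eta$ be a deterministic $\alpha$-admissible vector. Suppose that, for a sufficiently large absolute constant $C$,*
$$n\ge C\Big(\frac d{\alpha^2}\ln\frac2\alpha+\frac{d\ln\Delta}{\alpha^{\tau_P}}\Big).$$
*Then Algorithm 1, given $\alpha$ and $\Delta$, makes $P$ passes, uses $O(d\ln(n\Delta))$ bits of memory and $O(Pnd)$ arithmetic and rounding operations, and with probability at least $1-2^{-d}$ returns $\hat\beta$ with*
$$\|\hat\beta-\beta^*\|^2\le O\Big(\frac d{\alpha^2n}\Big).$$

**Corollary 1.3.** *Fix $P$ and $\delta>0$, and let $d\to\infty$. Suppose that $(\ln d)^{2^P}\le1/\alpha\le d^{o(1)}$, $\ln\Delta\le d^{o(1)}$, and $d^{1+\delta}\le M\le d^{2-\delta}$. Then the least $n$ for which a $P$-pass algorithm with $M$ bits guarantees error at most $1$ with probability $2/3$ is within a factor $O(\lambda)$ of $d/\alpha^2+d\ln\Delta/\alpha^{\tau_P}$.*

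The adversary in Theorem 1.1 relies on knowing the order in which samples are read. The median algorithm of [dNS21] begins by partitioning the samples at random, and with that freedom (1.1) can be improved.

**Theorem 1.4 (Guarantees for random order).** *Suppose the samples are read in uniformly random order, and*
$$n\ge C\Big(\frac d{\alpha^2}\ln\frac2\alpha+\frac{d\ln\Delta}\alpha\Big).$$
*Then the conclusion of Theorem 1.2 holds with $P=1$, with probability at least $1-2^{1-d}$.*

We leave open the remaining logarithmic factors, and whether Theorem 1.1 holds for all $M\le cd^2$.

## 2 Techniques

This section is an informal overview. The proofs are in Sections 3 and 4.

### 2.1 Where the exponents come from

Let $F(r)$ be the fraction of noise entries of magnitude at most $r$, and suppose the current error is $r$. A Huber gradient has signal proportional to $F(r)$ and constant variance per coordinate. Halving the error this way takes $d/F(r)^2$ samples. A redescending score [Ham74] that ignores residuals beyond about $r/\alpha$ keeps the signal and lowers the variance to $F(r/\alpha)$. The cost becomes
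$$d\cdot F(r/\alpha)/F(r)^2.$$
This is large only at scales where $F$ increases sharply, so one noise distribution can make only a few scales expensive. That explains Theorem 1.4.

An adversary who controls the order can change the noise along the stream, so that the expensive scale follows the algorithm's error. With $P$ passes, however, each sample is read at $P$ different scales and must be expensive at all of them. Let $F_1\ge\dots\ge F_P\ge\alpha$ be the values of $F$ at these scales, and let $F_0=1$. Pass $p$ then costs at most $dF_{p-1}/F_p^2$ per bit. The adversary does best by making these costs equal, which gives $d/\alpha^{\tau_P}$. A recursion of the same form arises in batched bandits [PRCS16].

### 2.2 Hiding inliers in nested combs

Replace a wide Gaussian by a comb of narrow Gaussians under the same envelope. The comb puts much more mass very close to zero, yet it looks like the original after slight smoothing. Discrete Gaussian noise is used to hide inliers in [DGK+25], and related constructions appear in [DKS17, BRST21, Cd22]. We replace the central tooth by a much smaller comb, and repeat this $P$ times.

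The main estimate, Lemma 3.3, concerns a batch of $d/4$ samples. If $\beta^*$ is uncertain at a scale larger than the tooth spacing, then a short summary of the batch is distributed almost as if the comb were its Gaussian envelope. We prove this by expanding a high moment into independent copies of $\beta^*$ and orthogonalizing them, a method from [SSV19, Section 7] and [Ope26]. The use of high moments to pay for the number of memory states goes back to [Raz17, GRT18].

To apply the estimate we must know that $\beta^*$ is still uncertain, which is what we are trying to prove. As in [Raz17], we look at the first moment when the comparison fails. Until then, every other batch can be replaced by its Gaussian version, and the posterior is an explicit wide Gaussian. The batch being read is compared with a finer envelope in each pass, and each comparison covers everything that was extracted from that batch so far. This is how the proof handles repeated reading.

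## 3 Lower bound from nested combs

In this section $d$ is large, which the hypotheses of Theorem 1.1 ensure because $1/d\le\alpha\le c$. Let $\varphi_a$ be the density of $N(0,a^2)$. Put $b=\lfloor d/4\rfloor\ge d/5$ and $c_0=e^{-25}$.

**Definition 3.1.** A Gaussian distribution on $\mathbb R^d$ is *$r$-wide* if its covariance is at least $\frac{r^2}{100d}\mathrm{Id}$.

A pair $(\nu,\tilde\nu)$ of probability densities on $\mathbb R$ is *$(r,\varepsilon)$-matched* if $\tilde\nu$ is Gaussian with standard deviation at least $10r$ and
$$(\nu/\tilde\nu)*\varphi_{c_0r}\le1+\varepsilon\quad\text{everywhere}.$$
Countable convex combinations of such pairs are also called $(r,\varepsilon)$-matched.

Let $\beta$ be $r$-wide, and let $\Pi$ be an orthogonal projection of rank $k\ge3d/4$. The density of $\Pi\beta$ is at most $(100d/2\pi r^2)^{k/2}$, and a $k$-dimensional ball of radius $t$ has volume at most $(2\pi et^2/k)^{k/2}$. Hence, for every $g\in\mathbb R^d$,
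$$\mathbb P\{\|\Pi(g-\beta)\|\le t\}\le(20t/r)^k.\tag{3.1}$$

### 3.1 Comparing one batch with its Gaussian version

**Lemma 3.2 (Moment bound).** *Let $b'\le b$, and let $\kappa_1,\dots,\kappa_{b'}\ge0$ satisfy $\kappa_i*\varphi_{c_0r}\le1+\varepsilon$. Let $\pi$ be $(r/2)$-wide, and let $0\le f\le e^{4d}$ with $\int f\,d\pi=1$. Then for all $\xi\in\mathbb R^{b'}$ and $g\in\mathbb R^d$, and independent standard Gaussian vectors $x_i$,*
$$\mathbb E\Big(\int\prod_i\kappa_i\big(\xi_i+\langle x_i,g-\beta\rangle\big)f(\beta)\,d\pi(\beta)\Big)^b\le\big(2(1+\varepsilon)^b\big)^b.$$

*Proof.* For every $a>0$ we have $\kappa_i*\varphi_a\le(1+\varepsilon)\max\{1,c_0r/a\}$. For $a\ge c_0r$ this follows by a further convolution. For $a<c_0r$ it follows from $\varphi_a\le(c_0r/a)\varphi_{c_0r}$.

Expand the power using independent $\beta_1,\dots,\beta_b$ with law $f\pi$. Let $a_j$ be the distance from $g-\beta_j$ to the span of $g-\beta_1,\dots,g-\beta_{j-1}$. Given its inner products with those vectors, $x_i$ has a Gaussian inner product with $g-\beta_j$, of standard deviation $a_j$. Integrating in the order $j=b,\dots,1$, separately for each row, bounds the left-hand side by
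$$\mathbb E\prod_{j=1}^b(1+\varepsilon)^b\max\{1,c_0r/a_j\}^b.$$

Fix $\beta_1,\dots,\beta_{j-1}$. If $\beta_j$ had law $\pi$, then (3.1) would give $\mathbb P\{a_j\le t\}\le(40t/r)^k$ with $k\ge3b$, and so $\mathbb E(r/40a_j)^b\le2$. Under the law $f\pi$ we therefore have
$$\mathbb E\max\{1,c_0r/a_j\}^b\le1+e^{4d}\cdot2(40c_0)^b\le2.$$
Integrating out $\beta_b,\dots,\beta_1$ in turn proves the claim. ∎

**Lemma 3.3 (Short summaries of a batch).** *Consider a batch $(X,X\beta+\eta)$ of at most $b$ samples, and let $(\nu,\tilde\nu)$ be $(r,\varepsilon)$-matched. Write $\mathsf P(\cdot\mid\beta)$ and $\mathsf Q(\cdot\mid\beta)$ for the law of the batch when the noise entries are independent with density $\nu$ and $\tilde\nu$, respectively. Let $(A_v)$ be a partition of the space of batches into at most $2^B$ sets, and put*
$$\Lambda=\exp(17+\varepsilon d+4B/d).$$
*Then for every $r$-wide $\pi$,*
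$$\int\sum_v\big(\mathsf P(A_v\mid\beta)-\Lambda\,\mathsf Q(A_v\mid\beta)\big)_+\,d\pi(\beta)\le4\Lambda e^{-3d}.$$

*Proof.* The left-hand side is convex in the pair $(\mathsf P,\mathsf Q)$, so we may fix the mixture component of each row. Then the noise under $\mathsf Q$ is $N(m,D)$ for a diagonal matrix $D\succeq100r^2\,\mathrm{Id}$. Under $\mathsf P$ its density has the extra factor $\prod_i\kappa_i(\eta_i)$, with $\kappa_i$ as in Lemma 3.2.

Put $\delta=e^{-3d}$ and $\mathcal E=\{\|X\|\le5\sqrt d\}$. By Fact A.1, $\mathcal E$ fails with probability at most $\delta$. At an additive cost of $\delta$, we may replace each $A_v$ by $A_v\cap\mathcal E$.

*Removing $\beta$ from the Gaussian experiment.* On $\mathcal E$, the matrix $\Sigma_X=D-\frac{r^2}dXX^{\mathsf T}$ satisfies $\frac34D\preceq\Sigma_X\preceq D$. Given $X$, draw $\xi\sim N(m,\Sigma_X)$. Independently, draw $g\sim N(\beta,\frac{r^2}d\mathrm{Id})$. Then $\xi+X(g-\beta)$ has law $N(m,D)$ given $X$ and $\beta$. For $A\subseteq\mathcal E$, define by averaging over $(X,\xi)$
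$$Q_g(A)=\mathbb P\{(X,Xg+\xi)\in A\},$$
$$P_g(A\mid\beta)=\mathbb E\Big[\mathbf 1_A(X,Xg+\xi)\prod_i\kappa_i\big(\xi_i+\langle x_i,g-\beta\rangle\big)\Big].$$
The averages of these quantities over $g$, for fixed $\beta$, are $\mathsf Q(A\mid\beta)$ and $\mathsf P(A\mid\beta)$.

Let $\pi_g$ be the posterior of $\beta\sim\pi$ given $g$. Its inverse covariance is at most $\frac{101d}{r^2}\mathrm{Id}$, so it is $(r/2)$-wide. By convexity, it suffices to prove for every $g$ that
$$\sum_v\int\big(P_g(A_v\mid\beta)-\Lambda Q_g(A_v)\big)_+\,d\pi_g(\beta)\le3\Lambda\delta.\tag{3.2}$$

*Bounding one term.* Fix $v$ and write $Q=Q_g(A_v)$. Let $E$ be the set of $\beta$ where the integrand is positive. Put $f=(\mathbf 1_E+\delta)/(\pi_g(E)+\delta)$, so that $f\le e^{4d}$.

On $\mathcal E$, the conditional density of $\xi$ is at most $(4/3)^{b/2}$ times the density of $N(m,D)$, which does not depend on $X$. Hölder's inequality over $(X,\xi)$ and Lemma 3.2 therefore give
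$$\int P_g(A_v\mid\beta)f(\beta)\,d\pi_g(\beta)\le3(1+\varepsilon)^b\,Q^{1-1/b}.$$
Put $\theta=\delta2^{-B}$. Then $Q^{1-1/b}\le\theta^{-1/b}(Q+\theta)$ and $3(1+\varepsilon)^b\theta^{-1/b}\le\Lambda$. Consequently
$$\int_E\big(P_g(A_v\mid\beta)-\Lambda Q\big)\,d\pi_g\le\Lambda\big[(\pi_g(E)+\delta)(Q+\theta)-\pi_g(E)Q\big]\le\Lambda(\delta Q+2\theta).$$
Summing over $v$ gives (3.2). ∎

### 3.2 Constructing the noise

We will split the data into $N$ batches. Batch $i$ is read in pass $p$ at *step* $t=(p-1)N+i$. Define
$$\mu=\frac L{2PN},\qquad r_t=\frac\Delta2e^{-\mu t},\qquad\varepsilon=(\alpha/L)^2=e^{-2\lambda}.$$
The number $r_t$ is the scale at which $\beta^*$ will still be uncertain at step $t$.

**Lemma 3.4 (Nested combs).** *Suppose that $L\ge8P\lambda$ and $\alpha^{1/(2^P-1)}\le c/\sqrt\lambda$, with $c$ sufficiently small. There are densities $\nu_1,\dots,\nu_N$ and $\tilde\nu_1,\dots,\tilde\nu_{PN}$ such that for every step $t=(p-1)N+i$:*

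1. *$\nu_i$ gives mass at least $2\alpha$ to $[-1,1]$.*
2. *$(\nu_i,\tilde\nu_t)$ is $(r_t,\varepsilon)$-matched.*
3. *$\tilde\nu_t$ is a mixture of Gaussians. The standard deviation $\sigma$ of a random component satisfies $\sigma\ge10r_t$ and $\mathbb E[r_t^2/\sigma^2]\le\rho:=40\lambda\alpha^{\tau_P}/c_0^2$.*

*Proof.* Put $\gamma=(2\alpha)^{\tau_P}$, $w_p=\gamma^{2^{-p}}$ and $F_p=w_1\cdots w_p=\gamma^{1-2^{-p}}$, with $F_0=1$. Then
$$F_P=2\alpha,\qquad F_{p-1}w_p^2=\gamma,\qquad2\alpha\le w_p\le2c/\sqrt\lambda.\tag{3.3}$$
The comb for step $t$ has spacing $s_t=c_0r_t/\sqrt\lambda$ and tooth width $h_t=\varepsilon s_t/8$. Since $s_t/s_{t+N}=e^{L/2P}\ge e^{4\lambda}\ge8/(\varepsilon\alpha)$, we have
$$h_t\ge s_{t+N}/\alpha.\tag{3.4}$$

*Definition of the densities.* For $PN<t\le(P+1)N$, let $\nu_t$ be uniform on $[-z_t,z_t]$, where $z_t=\min\{1,h_{t-N}\}$. For a step $t$ in pass $p$, define recursively
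$$\nu_t(z)=\varphi_{\sigma_t}(z)\sum_{k\in\mathbb Z\setminus\{0\}}s_t\,\varphi_{h_t}(z-ks_t)+w_p\,\nu_{t+N}(z).\tag{3.5}$$

We choose $\sigma_t$ so that $\nu_t$ has mass one. Drop the subscripts, and put $\bar\sigma^2=\sigma^2+h^2$. The first term of (3.5) has mass $\sum_{k\ne0}s\varphi_{\bar\sigma}(ks)$. By Fact A.2, for $\sigma\ge s$, one minus this mass lies between $s\varphi_{\bar\sigma}(0)-3e^{-2\pi^2\sigma^2/s^2}$ and $s\varphi_\sigma(0)$. As $w$ is small, it exceeds $w$ at $\sigma=s/3w$ and is less than $w$ at $\sigma=s/2w$. By continuity there is a valid choice, and it satisfies
$$\frac{s_t}{3w_p}\le\sigma_t\le\frac{s_t}{2w_p},\qquad w_p\le s_t\varphi_{\sigma_t}(0).\tag{3.6}$$
By (3.3), $\sigma_t\ge10r_t$. By (3.3) and (3.4), $2\sigma_{t+N}\le h_t$ whenever $t+N\le PN$.

*Each comb matches its envelope.* We show by downward induction on $t$ that $\kappa_t=\nu_t/\varphi_{\sigma_t}$ satisfies
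$$\kappa_t*\varphi_{c_0r_t}\le1+\varepsilon.\tag{3.7}$$
Let $Y\sim\nu_{t+N}$. We first check that $\mathbb Ee^{Y^2/h_t^2}\le3$. This is clear if $t+N>PN$. Otherwise, writing $\sigma'=\sigma_{t+N}$, the induction hypothesis gives
$$\mathbb Ee^{Y^2/h_t^2}\le\mathbb Ee^{Y^2/4\sigma'^2}=\sqrt2\,(\kappa_{t+N}*\varphi_{\sqrt2\sigma'})(0)\le3.$$

Drop the subscripts again. By convexity, $\mathbb E|Y|\le2h$ and $\mathbb E[e^{Y^2/2\sigma^2}-1]\le h^2/\sigma^2\le h/s$. Let $a=c_0r=s\sqrt\lambda$ and $G\sim N(0,1)$. Adding and subtracting the tooth $k=0$, and using (3.6), we get
$$\kappa*\varphi_a(z)\le\sum_{k\in\mathbb Z}s\varphi_{\sqrt{a^2+h^2}}(z-ks)-\mathbb E\,s\varphi_a(z-hG)+\mathbb E\big[e^{Y^2/2\sigma^2}s\varphi_a(z-Y)\big].$$
By Fact A.2, the sum is at most $1+3e^{-2\pi^2\lambda}\le1+\varepsilon/2$. The function $s\varphi_a$ is at most $1$ and is $(1/s)$-Lipschitz. So the other two terms together are at most $(h+2h+h)/s=\varepsilon/2$. This proves (3.7).

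*The three properties.* Unfolding (3.5) $P$ times gives $\nu_i\ge F_P\,\nu_{i+PN}$, which proves property 1. Unfolding it $p-1$ times gives
$$\nu_i=F_{p-1}\nu_t+\zeta_t,$$
where $\zeta_t$ collects the noncentral teeth of the earlier passes, and is zero for $p=1$. Define
$$\tilde\nu_t=F_{p-1}\varphi_{\sigma_t}+\zeta_t.$$

A tooth $\varphi_\sigma(z)\varphi_h(z-ks)$ is a multiple of a Gaussian density with variance $\sigma^2h^2/(\sigma^2+h^2)\ge h^2/2$. So every component of $\zeta_t$ has variance at least $h_{t-N}^2/2\ge\sigma_t^2$, and is matched with itself. Together with (3.7), this gives property 2. Finally, (3.3), (3.4) and (3.6) give
$$\mathbb E[r_t^2/\sigma^2]\le(9F_{p-1}w_p^2+2\alpha^2)\,r_t^2/s_t^2\le10\gamma\lambda/c_0^2\le\rho.\qquad∎$$

### 3.3 The posterior under Gaussian noise

**Lemma 3.5 (The posterior stays wide).** *Let $\beta\sim N(0,\frac{\Delta^2}{4d}\mathrm{Id})$ and $r\le\Delta/2$. Consider finitely many samples with independent noise entries $N(m_l,\sigma_l^2)$. The labels $(m_l,\sigma_l)$ may be random, independently of each other, of $\beta$ and of the design. Suppose that $c_l=r^2/\sigma_l^2\le1$ and $\sum_l\mathbb Ec_l\le d/2$. Then, with probability at least $1-e^{-3d}$, the posterior of $\beta$ given the samples and the labels is $r$-wide.*

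*Proof.* The posterior is Gaussian, with inverse covariance at most $r^{-2}(d\,\mathrm{Id}+W)$, where $W=\sum_lc_lx_lx_l^{\mathsf T}$. For a unit vector $u$,
$$\mathbb Ee^{\langle u,Wu\rangle/4}=\prod_l\mathbb E(1-c_l/2)^{-1/2}\le\prod_l(1+\mathbb Ec_l/2)\le e^{d/4}.$$
A union bound over a $1/4$-net (Fact A.1) shows that $\|W\|\le64d$, except with probability $9^de^{d/4-8d}\le e^{-3d}$. ∎

### 3.4 Putting things together

*Proof of Theorem 1.1.* Draw the parameter $\beta\sim N(0,\frac{\Delta^2}{4d}\mathrm{Id})$. We will draw independent noise entries, each an inlier with probability at least $2\alpha$, and show that every algorithm has error at most $1$ with probability at most $e^{-2d}$.

This suffices. We have $\|\beta\|\le\Delta$ with probability at least $3/4$. The fraction of inliers has mean at least $2\alpha$, so $\eta$ is $\alpha$-admissible with probability at least $\alpha\ge1/d$. Hence some fixed valid pair $(\beta^*,\eta)$ has success probability at most $2de^{-2d}\le e^{-d}$. Since the input distribution will not depend on the algorithm, we may fix the algorithm's random string.

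**The case $n\le8cd/\alpha^2$.** Use noise $N(0,1/(16\alpha^2))$. For small $c$, Lemma 3.5 applies with $r=500$. By (3.1), any estimator succeeds with probability at most $e^{-3d}+25^{-d}\le e^{-2d}$.

**The case $n>8cd/\alpha^2$.** Now $d\le n\le cdL/(P\lambda\alpha^{\tau_P})$, and so $L\ge8P\lambda$. Split the samples into $N=\lceil n/b\rceil\le6n/d$ consecutive batches of size at most $b$. Give the entries of batch $i$ the noise density $\nu_i$ of Lemma 3.4. Write $\mathsf P_i(\cdot\mid\beta)$ for the law of this batch. If step $t$ reads batch $i$, write $\mathsf Q_t(\cdot\mid\beta)$ for its law under the noise $\tilde\nu_t$.

For small $c$ we have $\rho\le1$ and $\rho\le\mu$. Fix a step $t$, and consider any collection of batches drawn from $\mathsf Q_{t'}$ for distinct steps $t'\le t$, independently given $\beta$. By Lemma 3.4, their weights $c_l=r_t^2/\sigma_l^2$ are at most $1$ and satisfy
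$$\sum_l\mathbb Ec_l\le b\rho\sum_{j\ge0}e^{-2\mu j}\le b\rho\Big(1+\frac1{2\mu}\Big)\le\frac d2.\tag{3.8}$$
So Lemma 3.5 applies to every such collection with $r=r_t$.

*Transcripts.* Let $v=(v_1,\dots,v_t)$ list the states after the first $t$ steps. Let $A_j(v)$ be the set of contents of batch $j$ that produce the transitions in $v$ at all those steps that read batch $j$. The transcript equals $v$ exactly when every batch $j$ lies in $A_j(v)$. Therefore
$$\mathbb P\{v\mid\beta\}=\prod_j\mathsf P_j(A_j(v)\mid\beta).\tag{3.9}$$

Fix the contents of all batches except $i$. A transcript consistent with them is determined by its states after the steps that read batch $i$. So there are at most $2^{PM}$ such transcripts, and their sets $A_i(v)$ partition the space of contents of batch $i$. Let $\Lambda$ be as in Lemma 3.3, with $B=PM$.

*The first bad step.* Call step $t$, which reads batch $i$, *bad* if the parameter and the transcript $v$ up to that step satisfy
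$$\mathsf P_i(A_i(v)\mid\beta)>2\Lambda\,\mathsf Q_t(A_i(v)\mid\beta).$$
At a bad step we have $\mathsf P_i(A_i(v)\mid\beta)\le2R(v,\beta)$, where
$$R(v,\beta)=\big(\mathsf P_i(A_i(v)\mid\beta)-\Lambda\,\mathsf Q_t(A_i(v)\mid\beta)\big)_+.$$

For $j\ne i$, let $t_j$ be the last step before $t$ that read batch $j$. Batches not yet read contribute a factor $1$ to (3.9), and we omit them. The set $A_j(v)$ has not changed since step $t_j$. If that step was not bad, the factor of batch $j$ in (3.9) is at most $2\Lambda\,\mathsf Q_{t_j}(A_j(v)\mid\beta)$. Hence
$$\mathbb P\{t\text{ is the first bad step}\}\le2(2\Lambda)^{N-1}\;\mathbb E_\beta\sum_vR(v,\beta)\prod_{j\ne i}\mathsf Q_{t_j}(A_j(v)\mid\beta).$$

The expectation on the right describes the following experiment. Draw $\beta$, draw each batch $j\ne i$ from $\mathsf Q_{t_j}(\cdot\mid\beta)$, and sum $R(v,\beta)$ over the transcripts consistent with these batches. This sum runs over a partition, so it never exceeds $1$.

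Condition on the drawn batches and their labels. This fixes the partition. By (3.8) and Lemma 3.5, the posterior of $\beta$ is $r_t$-wide except with probability $e^{-3d}$. When it is, Lemma 3.3 applies, because $(\nu_i,\tilde\nu_t)$ is $(r_t,\varepsilon)$-matched. So the expectation is at most $5\Lambda e^{-3d}$, and
$$\mathbb P\{t\text{ is the first bad step}\}\le5(2\Lambda)^Ne^{-3d}.$$

*Success without a bad step.* If no step is bad, we can bound all $N$ factors of (3.9) in the same way, using the steps of the last pass. The probability of success with no bad step is thus at most $(2\Lambda)^N$ times the success probability when each batch $j$ is drawn from $\mathsf Q_{(P-1)N+j}$. Since $r_{PN}=\sqrt\Delta/2\ge500$, Lemma 3.5 and (3.1) bound the latter by $2e^{-3d}$.

In total, the success probability is at most $(5PN+2)(2\Lambda)^Ne^{-3d}$. The hypotheses give $PN\le PMN/d\le6cd$ and $\varepsilon N\le6c$. Therefore
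$$N\ln(2\Lambda)\le18N+\varepsilon dN+4PMN/d\le138\,cd.$$
For small $c$, the success probability is at most $e^{-2d}$. ∎

## 4 Robust regression in few passes

In this section we prove Theorems 1.2 and 1.4. Put $J=\lceil\log_2\Delta\rceil$, $H=22/\alpha$ and $\Gamma_r=\frac r{\sqrt d}\mathbb Z^d$. Let $\psi$ be the odd function with
$$\psi(z)=\begin{cases}z&0\le z\le2,\\2(H-z)/(H-2)&2<z\le H,\\0&z>H.\end{cases}$$
Accordingly, $\psi'(z)$ equals $1$, $-2/(H-2)$ or $0$ when $|z|$ lies in these three ranges. Note that $2/(H-2)\le\alpha/10$.

> **Algorithm 1 (Regression with a redescending score).**
> Set $\beta=0$ and $r=2^J$. At the start of each pass, set $S\in\mathbb R^d$ and $A,V\in\mathbb R$ to zero. On reading $(x_i,y_i)$:
>
> 1. Compute $z=(y_i-\langle x_i,\beta\rangle)/r$. Add $\psi(z)x_i$ to $S$, add $\psi'(z)$ to $A$, and add $\mathbf 1\{|z|\le H\}$ to $V$.
> 2. If $r>1$ and $A\ge200\sqrt{d(V+d)}$, replace $\beta$ by a point of $\Gamma_{r/2}$ nearest to $\beta+rS/A$, halve $r$, and set $S,A,V$ to zero.
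>
> After pass $P$, return $\hat\beta=\beta+rS/A$.

Increments of $A$ and of the coordinates of $S$ are rounded to multiples of $n^{-2}$. Each sample takes $O(d)$ operations.

### 4.1 Uniform concentration

Let $r\in\{1,2,4,\dots,2^J\}$, let $\beta\in\Gamma_r$ satisfy $\|\beta^*-\beta\|\le r$, and let $I\subseteq[n]$ be an interval. Put $u=(\beta^*-\beta)/r$, and let $S,A,V$ be the sums from step 1 over $I$. Write $a_I(x)=|\{i\in I:|\eta_i|\le x\}|$. The next lemma covers all triples $(r,\beta,I)$ at once, which lets us reuse samples.

**Lemma 4.1.** *With probability at least $1-2^{-d}$, all entries of $X$ have magnitude at most $n$, and every triple $(r,\beta,I)$ satisfies*

- (a) $\|S-Au\|\le50\sqrt{d(V+d)}$,
- (b) $A\ge0.4\,a_I(r)-\alpha V/10-12d$,
- (c) $V\le a_I(2Hr)+\alpha|I|/4+10d$.

*Proof.* Rounding changes $A$ and $S-Au$ by less than $1$. It is therefore enough to treat the exact sums, with $43$ in place of $50$ and $10d$ in place of $12d$. Fix a triple, so that $z_i=\langle x_i,u\rangle+\eta_i/r$.

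For a unit vector $w$ and $0<\theta\le1/2$, the map
$$x\mapsto x-\theta\,\psi(\langle x,u\rangle+\eta_i/r)\,w$$
is a bi-Lipschitz bijection of $\mathbb R^d$. Changing variables in the Gaussian integral gives an exponential form of Stein's identity:
$$\mathbb E\Big[e^{\theta\psi(z_i)\langle x_i,w\rangle-\theta^2\psi(z_i)^2/2}\big(1-\theta\psi'(z_i)\langle u,w\rangle\big)\Big]=1.$$
We have $1-t\ge e^{-t-t^2}$ for $|t|\le1/2$, and $\psi(z)^2/2+\psi'(z)^2\le3\cdot\mathbf 1\{|z|\le H\}$. Multiplying over $i\in I$ gives
$$\mathbb E\exp\big(\theta\langle w,S-Au\rangle-3\theta^2V\big)\le1.$$
So $\langle w,S-Au\rangle\le3\theta V+10d/\theta$, except with probability $e^{-10d}$. Require this for all $w$ in a $1/2$-net and all $\theta=\frac12\sqrt{d/(k+d)}$ with $k\in\{0,\dots,n\}$. Taking $k=V$ gives (a).

Let $Y$ count the $i\in I$ with $|\eta_i|\le r$ and $|\langle x_i,u\rangle|\le1$. Then $A\ge Y-\alpha V/10$. Each of the $a_I(r)$ candidates is counted with probability at least $2/3$, so $\mathbb Ee^{-Y}\le e^{-0.4a_I(r)}$. This gives (b), except with probability $e^{-10d}$.

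Let $Y'$ count the $i\in I$ with $|\langle x_i,u\rangle|>H$. Then $V\le a_I(2Hr)+Y'$ and $\mathbb Ee^{Y'}\le e^{2|I|/H^2}\le e^{\alpha|I|/4}$. This gives (c), except with probability $e^{-10d}$.

A ball of radius $r$ contains at most $(1.5\sqrt{2\pi e})^d\le7^d$ points of $\Gamma_r$, by comparing volumes. The total failure probability is therefore at most
$$(J+1)\,7^dn^2\big(5^d(n+1)+2\big)e^{-10d}+2nd\,e^{-n^2/2}\le2^{-d}.\qquad∎$$

From now on we assume the event of Lemma 4.1. The algorithm then maintains $\beta\in\Gamma_r$ and $\|\beta^*-\beta\|\le r$. Indeed, when step 2 is triggered, (a) puts $\beta+rS/A$ within $r/4$ of $\beta^*$, and rounding to $\Gamma_{r/2}$ adds at most $r/4$. Each stored number thus fits in $O(\ln(n\Delta))$ bits. Outside this event, the algorithm may abort on overflow or division by zero.

A *stage* is a maximal run of samples within one pass during which $r$ is constant. It is *coarse* if $r>1$.

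**Lemma 4.2.** *A coarse stage with interval $I$ and radius $r$ satisfies*
$$a_I(r)\le500\sqrt{dV}+600d+\alpha V/4.\tag{4.1}$$
*Moreover, if $n\ge Cd/\alpha$ and at least $\alpha n/2$ inliers are read with $r=1$ in pass $P$, then $\|\hat\beta-\beta^*\|^2\le O(d/(\alpha^2n))$.*

*Proof.* Before the last sample of a coarse stage, we have $A<200\sqrt{d(V+d)}$. Combining this with (b) gives
$$0.4\,(a_I(r)-1)\le200\sqrt{d(V+d)}+\alpha V/10+12d,$$
which implies (4.1). For the second claim, (b) gives $A\ge0.1\alpha n-12d\ge\alpha n/20$ in the last stage. By (a), the error is $\|S-Au\|/A\le1000\sqrt{2dn}/(\alpha n)$. ∎

### 4.2 Putting things together

*Proof of Theorem 1.2.* By Lemma 4.2, it suffices to show that the coarse stages of pass $P$ contain at most $\alpha n/2$ inliers. Suppose they contain more. Then all stages of the earlier passes are coarse.

Let $r_p(i)$ be the value of $r$ when sample $i$ is read in pass $p$. Let $a_p$ and $V_p$ be the sums of $a_I(r)$ and of $V$ over the coarse stages of pass $p$, and put $a_0=n$. Then $a_p\ge\alpha n/2$ for every $p$. A pass has at most $J$ coarse stages, and $600dJ\le\alpha n/8$. Summing (4.1) and using Cauchy–Schwarz gives $a_p\le500\sqrt{dJV_p}+3\alpha n/8$. Hence
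$$a_p\le2000\sqrt{dJV_p}.\tag{4.2}$$

Next we show that $V_p\le2a_{p-1}$. This is clear for $p=1$. Let $p\ge2$, let $r_p(i)>1$, and write $r_{p-1}(i)=2^kr_p(i)$. Consider the stages from the one that reads $i$ in pass $p-1$ to the one that reads $i$ in pass $p$. There are at most $k+2$ of them, all coarse. They cover every sample and have total length at most $2n$. Summing (4.1) over them gives
$$\alpha n\le500\sqrt{2dn(k+2)}+600d(k+2)+\alpha n/2.$$
So $k+2\ge\Omega(\alpha^2n/d)$. By the assumption on $n$, this implies $2^k\ge2H$.

It follows that $|\eta_i|\le2Hr_p(i)$ implies $|\eta_i|\le r_{p-1}(i)$ for such $i$. Summing (c) over the coarse stages of pass $p$ now gives
$$V_p\le a_{p-1}+\alpha n/4+10dJ\le2a_{p-1}.$$

Put $K=8\cdot10^6dJ$. By (4.2), $a_p/K\le(a_{p-1}/K)^{1/2}$ for every $p$. Iterating,
$$\frac{\alpha n}{2K}\le\frac{a_P}K\le\Big(\frac nK\Big)^{2^{-P}}.$$
This gives $n\le K(2/\alpha)^{\tau_P}\le4K/\alpha^{\tau_P}$, which contradicts the assumption on $n$. ∎

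*Proof of Theorem 1.4.* Let $F(x)$ be the fraction of entries of $\eta$ with magnitude at most $x$, and let $k=\lceil\log_2(2H)\rceil$. By Fact A.3 and a union bound, with probability at least $1-2^{-d}$ over the order, all intervals $I$ and all $x\in\{1,2,4,\dots,2^{J+k}\}$ satisfy
$$F(x)|I|/2-10d\le a_I(x)\le2F(x)|I|+10d.\tag{4.3}$$
Fix such an order, and assume the event of Lemma 4.1.

Consider a coarse stage of radius $r$ and length $m$. By (c) and (4.3), $V\le\min\{m,\ 3F(2^kr)m+20d\}$. Since $F(r)\ge\alpha$, (4.1) and (4.3) give
$$F(r)m/4\le500\sqrt{3dF(2^kr)m}+O(d).$$
Therefore
$$m\le O(d)\cdot\frac{F(2^kr)}{F(r)^2}\le O(d)\cdot\Big(\frac1\alpha+\frac{F(2^kr)-F(r)}{\alpha^2}\Big).$$

Each radius occurs at most once, and the differences $F(2^kr)-F(r)$ sum to at most $k$. So the coarse stages have total length $O(dJ/\alpha+dk/\alpha^2)\le n/10$. By (4.3), they contain at most half of the inliers. Lemma 4.2 completes the proof. ∎

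## A Standard facts

**Fact A.1 (Gaussian matrices and nets, [Ver12]).** A $k\times d$ standard Gaussian matrix satisfies $\mathbb P\{\|X\|\ge\sqrt k+\sqrt d+t\}\le e^{-t^2/2}$. The unit sphere in $\mathbb R^d$ has a $1/2$-net of size at most $5^d$, over which $\max_w\langle w,x\rangle\ge\|x\|/2$ for every $x$. It has a $1/4$-net of size at most $9^d$, over which $\max_u\langle u,Wu\rangle\ge\|W\|/2$ for every positive semidefinite $W$.

**Fact A.2 (Poisson summation).** For $a,s>0$,
$$\sum_{k\in\mathbb Z}s\varphi_a(z-ks)=\sum_{k\in\mathbb Z}e^{-2\pi^2k^2a^2/s^2}\cos(2\pi kz/s).$$
This is at least $1$ at $z=0$. If $a\ge s$, it is at most $1+3e^{-2\pi^2a^2/s^2}$ for every $z$.

**Fact A.3 (Sampling without replacement, [Hoe63, Theorem 4]).** Let $Y$ count the marked items among $m$ items drawn without replacement from a population in which a fraction $q$ is marked. Then $\mathbb Ee^{tY}\le\exp(qm(e^t-1))$ for every real $t$. In particular, each of the events $Y\ge2qm+x$ and $Y\le qm/2-x$ has probability at most $e^{-x}$.
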